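# Is Early Stopping Enough for Small-Step Regression Boosting?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an orthogonal base system, Jiang (2001) showed that thresholded least squares boosting attains the ideal risk of Donoho and Johnstone for every signal, up to a logarithm. We ask how much of this survives for other base systems. We assume a fixed design, Gaussian noise, exact base fits, a small learning rate, and a signal in the span of the base system. For any base system and signals of bounded norm, the error is $O(K^{1/2})$, where $K$ is an ideal risk defined through angular spans. For sufficiently deep trees on a product design, $K$ can be taken to be the ideal risk of the best histogram. In a fixed dimension the exponent then improves to $2/3$, up to logarithms. Neither exponent can be improved for trees in general, whatever the stopping time. In particular, on some linear signals in $s$ binary predictors, trees of depth $k\ge2$ pay for order $s^k$ parameters at every time, while stumps pay for $s+1$.

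## 1 Introduction

Regression boosting overfits when it is run forever, and the usual remedy is to shrink the steps and stop early. One may ask how good the best prediction along the resulting path is. Jiang (2001) answered this for an orthogonal base system. There boosting is hard thresholding, so it mimics an oracle for *every* signal. He conjectured that regularized boosting can be optimal more generally. He also showed that quantizing the predictors turns AdaBoost into a histogram rule.

In this paper we connect these two devices for least squares boosting. With small steps, boosting on the raw predictors keeps up with all quantizations of a suitable kind simultaneously. Under the assumptions in the abstract, we obtain the following.

1. For any base system, thresholded boosting has error $O(\|\mu\|K^{1/2}+\nu\|\mu\|^2)$. Here $\mu$ is the signal, $\nu$ is the learning rate, and $K$ extends the ideal risk of Donoho and Johnstone (1994) (Theorem 1).
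2. For trees on a product design of fixed dimension, with histograms as the benchmark, the exponent improves to $2/3$, up to logarithms (Theorem 3). For a range of nonparametric classes, including bounded variation on the line, sufficiently deep trees lose only logarithms (Corollary 1).
3. The exponent $1/2$ is attained by trees of any depth $k\geq2$, for a linear signal on an orthogonal array. The best stopping time then improves on boosting forever by at most a constant factor (Theorem 4).
4. The exponent $2/3$ is attained by trees of depth three on a five-factor design. The signal is a fixed sum of two trees, yet the error is at least of order $n^{-2/3}$ at all times (Theorem 5).

Earlier rate results concern linear smoothers [Bühlmann and Yu (2003)], random histograms [Hang et al. (2021)], comparisons with functions of small $\ell_1$ norm [Zhang and Yu (2005)], sparse linear models [Luo, Spindler and Kück (2016)], and algorithms that refit or rescale earlier terms [Barron, Cohen, Dahmen and DeVore (2008)]. Unmodified matching pursuit is suboptimal for some dictionaries [Klusowski and Siegel (2023)]. Ki and Guntuboyina (2026) obtain nearly minimax rates for constrained least squares over tree ensembles, and leave the boosting algorithm itself open.

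We use the view of boosting as subgradient descent on the largest residual correlation [Freund, Grigas and Mazumder (2017)]. Our monotonicity argument is a discrete relative of the invariance principles for gradient flows [Brezis (1973)]. A related monotonicity, for step functions of one predictor, appears in Hastie, Taylor, Tibshirani and Walther (2007).

## 2 Framework for Small-Step Boosting

We observe $y_i=\mu(x_i)+\epsilon_i$, $i=1,\dots,n$, with independent $N(0,\sigma^2)$ errors. The design points $x_i\in\Re^d$ are fixed and may repeat. Functions are identified with vectors in $\Re^n$, with $\langle a,b\rangle=n^{-1}\sum a_ib_i$ and $\|a\|^2=\langle a,a\rangle$. The fraction of design points in a set $B$ is $|B|$. The *error* of a prediction $F$ is $\|F-\mu\|^2$.

A *base system* $H$ is a finite union of linear subspaces of $\Re^n$, with span $V$. We assume $\mu\in V$. Otherwise one replaces $\mu$ by its projection and adds the squared distance to every error. Put
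$$N(r)=\max\{\langle r,g\rangle: g\in H,\ \|g\|=1\}.$$
Boosting with learning rate $\nu\in(0,1]$ [Friedman (2001)] proceeds as follows.

1. Let $F_0=0$.
2. For $t=0,1,\dots$:
   a. Let $r_t=y-F_t$ and $c_t=N(r_t)$. Choose any unit vector $g_t\in H$ with $\langle r_t,g_t\rangle=c_t$.
   b. Let $F_{t+1}=F_t+\eta_tg_t$, where $\eta_t=\nu c_t$.

Here $c_tg_t$ is a least squares fit to $r_t$ from $H$, so $\nu=1$ gives Jiang's LSBoost.Reg. The path is unchanged if $y$ is replaced by its projection on $V$. Since $\|r_{t+1}\|^2=\|r_t\|^2-\nu(2-\nu)c_t^2$, we have
$$\sum_t\eta_t^2\le\nu\|y\|^2.\tag{1}$$

*Thresholded* boosting discards an update when $c_t\le\delta$. Run forever, it stabilizes at $F_T$, where $T=\min\{t:c_t\le\delta\}<\infty$.

Our main example is the system of *trees of depth $k$*. These have at most $k$ axis-parallel splits on each path and arbitrary real leaf values. There are at most $(2dn)^k$ possible leaves $B$, and $N(\epsilon)^2\le2^k\max_B\langle\epsilon,1_B\rangle^2/|B|$. A union bound gives, with probability at least $1-1/n$,
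$$N(\epsilon)\le\sigma\{2^{k+1}(k+1)\log(2dn)/n\}^{1/2}.\tag{2}$$
A *universal threshold* is a sufficiently large constant multiple of the right side. The multiple depends only on $k$, except in Theorem 3, where it also depends on $d$.

## 3 Boosting and Quantization

Call an orthogonal projection $A$ of $\Re^n$ *admissible* if $N(Ar)\le N(r)$ for all $r$. Such a projection preserves $V^\perp=\{N=0\}$, and hence $V$. Define its *angular span* by
$$\mathrm{asp}(A)=\inf\{N(u)^2:u\in AV,\ \|u\|=1\},$$
with $\inf\emptyset=\infty$. For $A=I$ and $V=\Re^n$ this is Jiang's regression angular span. In an orthogonal system, the projection on any $m$ basis functions is admissible, with angular span $1/m$.

Which projections are admissible for trees? A *product design* is one whose empirical distribution is the product of its marginals. Examples are lattices and all designs with $d=1$. A *grid* $\Pi$ is a product of partitions of the axes into intervals, of arbitrary lengths. Let $\#\Pi$ be its number of nonempty cells, and let $A_\Pi$ average over each cell.

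**Proposition 1** *(Trees and Histograms). For trees of depth $k$ on a product design, every $A_\Pi$ is admissible. If $\Pi$ cuts at most $k/2$ axes, then $\mathrm{asp}(A_\Pi)\ge1/\#\Pi$.*

*Proof.* In each interval of each axis, independently draw one point from the marginal distribution conditioned on that interval. Let the *random rounding* $\pi$ move every coordinate to the point drawn in its interval.

Since $\pi$ is nondecreasing in each coordinate, $g\circ\pi$ is a tree of depth $k$ whenever $g$ is. Also $\pi(x)$ has the design distribution conditioned on the cell of $x$. Therefore
$$E(g\circ\pi)=A_\Pi g,\qquad E\|g\circ\pi\|^2=\|g\|^2.\tag{3}$$
For a unit tree $g$ we get
$$\langle A_\Pi r,g\rangle=E\langle r,g\circ\pi\rangle\le N(r)\,E\|g\circ\pi\|\le N(r).\tag{4}$$

If at most $k/2$ axes are cut, each cell indicator is a tree. A function constant on cells has at least a fraction $1/\#\Pi$ of its squared norm in some cell, which gives the second claim. ∎

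For an admissible $A$, define
$$\gamma_t=\langle r_t,(I-A)g_t\rangle\ \ge\ N(r_t)-N(Ar_t)\ \ge\ 0.\tag{5}$$
Thus, to first order in the step, boosting never enlarges the part of the residual that $A$ discards.

**Proposition 2** *(Boosting vs Quantization). For every admissible $A$ and every $t$,*
$$\|(I-A)r_t\|^2\le\|(I-A)y\|^2-2\sum_{i<t}\eta_i\gamma_i+\sum_{i<t}\eta_i^2.\tag{6}$$
*If $y\in V$, then also*
$$\|y-F_t\|^2\le\|y-Ay\|^2+e^{-2\nu t\,\mathrm{asp}(A)}\|Ay\|^2+\nu\|y\|^2.$$

*Proof.* Expanding $\|(I-A)(r_i-\eta_ig_i)\|^2$ and summing gives (6). Put
$$Y_t=\|r_t\|^2-\|(I-A)y\|^2-\sum_{i<t}\eta_i^2.$$
By (5) and (6), $Y_t\le\|Ar_t\|^2\le c_t^2/\mathrm{asp}(A)$. Also $Y_0=\|Ay\|^2$ and $Y_{t+1}=Y_t-2\nu c_t^2$. So the positive part of $Y_t$ shrinks by at least the factor $e^{-2\nu\,\mathrm{asp}(A)}$ at each step. Now use (1). ∎

The algorithm is not told which grid to use. Nevertheless, up to the term $\nu\|y\|^2$, it reaches the training error of each histogram at the rate set by that histogram's own angular span.

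## 4 Thresholded Boosting with a General Base System

Let $\mathcal A$ be any family of admissible projections containing $0$. Define the *ideal risk* and its multiscale sums by
$$K(c)=\inf_{A\in\mathcal A}\Big\{\|\mu-A\mu\|^2+\frac{c^2}{\mathrm{asp}(A)}\Big\},\qquad R_q=\sum_{j\ge0}2^{-qj}K(2^j\delta).$$

For an orthogonal system and its coordinate projections, $K(c)=\sum_j\min(\theta_j^2,c^2)$, where the $\theta_j$ are the Fourier coefficients of $\mu$. This is the benchmark in Jiang's Propositions 8 and 9. For trees on a product design, we can have $K(c)\le\|\mu-A_\Pi\mu\|^2+c^2\#\Pi$ for every grid cutting at most $k/2$ axes.

**Theorem 1** *(Arbitrary Signals and Base Systems). If $\nu\le1/2$ and $N(\epsilon)\le\delta/64$, then*
$$\|F_T-\mu\|^2\le8R_1+4\nu\|\mu\|^2\le32\|\mu\|K(\delta)^{1/2}+4\nu\|\mu\|^2.$$

We first set up an argument that will be used three times. Assume $\nu\le1/2$ and $N(\epsilon)\le\delta/4$, and write $e_t=\mu-F_t$. For $t<T$ we have $\langle e_t,g_t\rangle\ge3c_t/4$, so
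$$\|e_{t+1}\|^2\le\|e_t\|^2-\eta_tc_t.\tag{7}$$
In particular $\|e_T\|\le\|\mu\|$ and $\sum_{t<T}\eta_t^2\le\nu\|\mu\|^2$. Put $w_t=(I-A)e_t$. Expanding squares as before gives, for $t\le T$,
$$\|w_t\|^2\le\|w_0\|^2+\nu\|\mu\|^2+2\sum_{i<t}\eta_i\{\langle\epsilon,(I-A)g_i\rangle-\gamma_i\}.\tag{8}$$
Finally, let $Z_q=\sum_{t<T}\eta_tc_t(\delta/c_t)^q$.

**Lemma 1** *(From the Discarded Part to the Whole Error). Under these assumptions, let $1\le q\le2$ and $W\ge0$. Suppose that*
$$\|w_t\|^2\le4\|w_0\|^2+W+Z_q/16\quad\text{for all }A\in\mathcal A,\ t\le T.$$
*Then both $\|e_T\|^2$ and $Z_q/4$ are at most $8R_q+4W$.*

*Proof.* Let $t_j$ be the first time with $c_t\le2^j\delta$. Then $t_0=T$, and $t_j=0$ for large $j$. Put $E_j=\|e_{t_j}\|^2$ and $S=\sum_j2^{-qj}E_j$, which is finite by (7).

For $t_{j+1}\le t<t_j$ we have $c_t>2^j\delta$. By (7), the terms $\eta_tc_t$ in this range sum to at most $E_{j+1}$. Hence $Z_q\le2^qS\le4S$.

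At time $t_j$, admissibility gives $N(Ae_{t_j})\le N(e_{t_j})\le\frac54\,2^j\delta$. So $\|Ae_{t_j}\|^2\le2(2^j\delta)^2/\mathrm{asp}(A)$. Adding the hypothesis and minimizing over $A$ yields
$$E_j\le4K(2^j\delta)+W+S/4.$$
Since $\sum_j2^{-qj}\le2$, we get $S\le4R_q+2W+S/2$. The result follows because $E_0\le S$. ∎

*Proof of Theorem 1.* We have $\langle\epsilon,(I-A)g_i\rangle\le N(\epsilon)+N(A\epsilon)\le\delta/32$ and $\gamma_i\ge0$. The last term of (8) is thus at most $Z_1/16$. Apply Lemma 1 with $q=1$ and $W=\nu\|\mu\|^2$.

For the second inequality, use $K(2^j\delta)\le\min\{4^jK(\delta),\|\mu\|^2\}$ and
$$\sum_{j\ge0}\min(2^jx,\,2^{-j}\|\mu\|^2)\le4\|\mu\|\sqrt x\qquad(x\ge0).\tag{9}$$
This last bound follows by splitting the sum at $2^j=\|\mu\|/\sqrt x$. ∎

## 5 Regression Trees in a Fixed Dimension

So far we have used only $\gamma_t\ge0$. For trees, $\gamma_t$ is often large enough to absorb part of the noise in (8). We begin with one predictor, which is the setting of Jiang's regression results.

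**Theorem 2** *(Trees on the Line). Let $d=1$, $k\ge2$ and $\nu\le1/2$. Let $\mathcal A$ consist of $0$ and all the $A_\Pi$. With a universal threshold, on the event (2),*
$$\|F_T-\mu\|^2\le8R_{4/3}+4\nu\|\mu\|^2.$$

*Proof.* Fix a step, drop its index, and let $A=A_\Pi$, $J=2^k$ and $\rho=\|(I-A)g\|$. We claim that
$$\gamma\ge c\rho^4/(26J)^2.\tag{10}$$

Let $G=cg$. For a rounding $\pi$ put
$$D=\|r-G\circ\pi\|^2-\|r-G\|^2=\|G\circ\pi\|^2-2\langle r,G\circ\pi\rangle+c^2.$$
By (3), $ED=2c\gamma$. Also $D\ge(\|G\circ\pi\|-c)^2$, since $\langle r,G\circ\pi\rangle\le c\|G\circ\pi\|$. Refitting one leaf of $G\circ\pi$ cannot beat $G$. Hence, for each leaf $B$ of $g$ and $B_\pi=\pi^{-1}(B)$,
$$\langle r-G\circ\pi,1_{B_\pi}\rangle^2\le D\,|B_\pi|.\tag{11}$$

Fix a cell $Q$. Let $\pi'$ be obtained from $\pi$ by redrawing the point in $Q$. Define $D'$ accordingly, and put $\bar D=D+D'$. Let $a,a'$ be the values of $G\circ\pi$ and $G\circ\pi'$ on $Q$, and let $\bar r$ be the mean of $r$ on $Q$.

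Suppose $a\ne a'$ and, by symmetry, $|a|\ge|a'|$. If $B$ is the leaf containing $\pi(Q)$, then $B_\pi$ is the disjoint union of $B_{\pi'}$ and $Q$. Apply (11) to both roundings, and use $a^2|B_\pi|\le\|G\circ\pi\|^2$. This gives
$$|Q|\,|\bar r-a|\,|a|\le(2\bar D)^{1/2}(c+\bar D^{1/2}).$$
On the other hand,
$$D'-D=|Q|\{(a-a')^2+2(\bar r-a)(a-a')\}.$$
Since $|a-a'|\le2|a|$, we obtain
$$|Q|(a-a')^2\le7\bar D+6c\bar D^{1/2},$$
which also holds when $a=a'$. Take expectations, using $E\bar D=4c\gamma$ and $\gamma\le2c$:
$$|Q|\,\mathrm{Var}_Q(g)\le14\gamma/c+6(\gamma/c)^{1/2}\le26(\gamma/c)^{1/2}.$$
The tree is nonconstant on fewer than $J$ cells. Summing over them proves (10).

Next, $(I-A)g$ is a combination of at most $2J$ indicators of disjoint intervals, each of which is a tree. So $\langle\epsilon,(I-A)g\rangle\le\delta_1\rho$, where $\delta_1=\sqrt{2J}\,N(\epsilon)$. By (10),
$$\delta_1\rho-\gamma\le(26J)^{2/3}\,c\,(\delta_1/c)^{4/3}.$$
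For a universal threshold, the last term of (8) is therefore at most $Z_{4/3}/16$. For $A=0$ the hypothesis of Lemma 1 follows from (7). Apply that lemma with $q=4/3$ and $W=\nu\|\mu\|^2$. ∎

The sums $R_q$ cost little when $K$ grows slowly enough. On a product design, regard the slices $\mu|_{x_j=a}$ as elements of $L^2$ of the other coordinates. Say that $\mu$ has *$p_j$-variation at most one along axis $j$* if, for every increasing sequence of levels $a$, the $p_j$-th powers of the distances between successive slices sum to at most one.

**Corollary 1** *(Signals of Bounded Variation). On a product design, let $\|\mu\|\le1$. Suppose $\mu$ depends on $m\le k/2$ coordinates and has $p_j$-variation at most one along each, where $p_j\ge1$. Put $p=\sum p_j$, and suppose $p\ge2$ or $d=1$. Take a universal threshold $\delta\le1/2$ and $\nu\le\min\{1/2,\delta^{4/(2+p)}\}$. Then, on the event (2),*
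$$\|F_T-\mu\|^2\le C_m\,\delta^{4/(2+p)}\log(1/\delta).$$

*Proof.* Let $0<h\le1$. Along each relevant axis, start a new interval whenever the slice is farther than $h$ from the first slice of the current interval. This gives at most $1+h^{-p_j}$ intervals. Averaging along that axis changes $\mu$ by at most $h$ in norm. Hence $\|\mu-A_\Pi\mu\|\le mh$ and $\#\Pi\le2^mh^{-p}$.

Optimizing over $h$ gives $K(c)\le C_m\min\{1,c^{4/(2+p)}\}$. The exponent is at most $1$ when $p\ge2$, and at most $4/3$ always. Apply Theorem 1 or Theorem 2. ∎

**Remark 1** On a regular lattice, with $m=d$ and $p_j=1/\beta$, this is the minimax rate $n^{-2\beta/(2\beta+d)}$ for Hölder signals, up to logarithms [see Korostelev and Tsybakov (1993)]. The class also allows jumps and arbitrary monotone distortions of the axes. For $d=p=1$ we get $n^{-2/3}$, up to logarithms, over signals of bounded variation. Linear smoothers cannot attain that rate [Donoho and Johnstone (1998)].

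What happens for very simple signals, such as a histogram with few cells? Theorem 1 then gives about $n^{-1/2}$. In a fixed dimension we can do better.

**Theorem 3** *(Arbitrary Signals in a Fixed Dimension). Use trees of depth $k$ on a product design, with $\nu\le1/2$ and a universal threshold. Fix a grid $\Pi$ and put $M=\max\{\#\Pi,1/\mathrm{asp}(A_\Pi)\}$. With probability at least $1-2/n$,*
$$\|F_T-\mu\|^2\le C_d\Big\{\|\mu-A_\Pi\mu\|^2+(M\delta^2\|\mu\|)^{2/3}\log^{d-1}\!\Big(e+\frac{\|\mu\|}{\delta}\Big)+\nu\|\mu\|^2\Big\}.$$

*Proof.* Let $A=A_\Pi$, $b=\|\mu-A\mu\|^2$ and $x=M\delta^2$. By (7) we may assume $x\le\|\mu\|^2$. Choose the integer $L\ge0$ with
$$2^L\le(\|\mu\|^2/x)^{1/3}<2^{L+1}.$$

*Step 1: a space that approximates all boxes.* We use the construction of Smolyak (1963) within each cell $Q$. On each side of $Q$, with its conditional marginal, isolate the quantiles of orders $l/2^i$, $0<l<2^i$, as singletons. This gives nested partitions with at most $2^{i+1}$ parts, each a singleton or an interval of mass at most $2^{-i}$.

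Let $P_i$ average over these parts. Put $\Delta_0=P_0$ and $\Delta_i=P_i-P_{i-1}$. An interval cuts at most two parts of a partition, and its indicator $f$ has variance at most $1/4$ on each. Hence $\|\Delta_if\|^2\le2^{-i}$.

Let $U_Q$ be the sum of the ranges of $\Delta_{i_1}\otimes\cdots\otimes\Delta_{i_d}$ over $i_1+\dots+i_d\le L$. Let $P$ project on $U=\bigoplus_QU_Q$, so that $(I-P)A=0$. For a box $B$, let $B^+$ be the union of the cells that it meets. Summing over the retained and the omitted indices gives
$$\dim U\le C_dM2^L(L+1)^{d-1},\qquad\|(I-P)1_B\|^2\le\min\{|B|,\ \zeta^2|B^+|\},$$
where $\zeta^2=C_d2^{-L}(L+1)^{d-1}$.

Put $J=3^d2^k$ and $\delta_0=\delta/(12J)$. There are at most $n^{2d}$ boxes, and $U$ is nonrandom. Take a union bound over the boxes and an orthonormal basis of $U$. With probability at least $1-1/n$,
$$\|P\epsilon\|^2\le\delta_0^2\dim U,\qquad|\langle\epsilon,(I-P)1_B\rangle|\le\delta_0\|(I-P)1_B\|\quad\text{for all }B.$$
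We work on this event and on (2).

*Step 2: thin boxes make $\gamma$ large.* Fix a step. Split each side of each leaf of $g$ into at most three parts: a union of whole grid intervals, and up to two parts lying within single grid intervals. This writes $g$ as a sum of at most $J$ terms $v1_B$ with disjoint boxes $B$. For each of them, $\pi^{-1}(B)=B^+$ with probability $|B|/|B^+|$.

By (3) and (4),
$$\gamma\ge c\,(1-E\|g\circ\pi\|)=\frac c2\,E(\|g\circ\pi\|-1)^2.$$
If $v^2|B^+|\ge4$, this gives $\gamma\ge c\,v^2|B|/8$. Otherwise $|v|\,\zeta|B^+|^{1/2}\le2\zeta$. Therefore
$$\langle\epsilon,(I-P)g\rangle-\gamma\le J\delta_0\{(8\gamma/c)^{1/2}+2\zeta\}-\gamma\le2J^2\delta_0^2/c+2J\delta_0\zeta.\tag{12}$$

*Step 3: conclusion.* In (8), write
$$\langle\epsilon,(I-A)g_i\rangle=\langle P\epsilon,(I-A)g_i\rangle+\langle\epsilon,(I-P)g_i\rangle.$$
The first terms contribute
$$2\langle P\epsilon,w_0-w_t\rangle\le\|w_0\|^2+\tfrac12\|w_t\|^2+3\|P\epsilon\|^2.$$
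Using (12) for the others and rearranging, we obtain
$$\|w_t\|^2\le4b+W+Z_2/16,\qquad W=2\nu\|\mu\|^2+\delta^2\dim U+\zeta Z_1.$$
Lemma 1, with $\mathcal A=\{0,A\}$, bounds the error by $8R_2+4W$. Here
$$R_2\le2b+\sum_j\min(x,4^{-j}\|\mu\|^2)\le2b+3(x\|\mu\|)^{2/3}.$$
The proof of Theorem 1, together with (9), gives $Z_1\le64b+128\|\mu\|\sqrt x+16\nu\|\mu\|^2$. By the choice of $L$, both $\delta^2\dim U$ and $\zeta\|\mu\|\sqrt x$ are at most $C_d(x\|\mu\|)^{2/3}(L+1)^{d-1}$. Since $\zeta\le C_d$, the result follows. ∎

## 6 Signals for Which No Stopping Time Helps

Are the exponents $1/2$ and $2/3$ artifacts of the proofs, or of the threshold? They are not. Many trees can fit a signal equally well, and boosting breaks these ties in favor of the noise. Noise is then fitted while the signal is still being fitted, and by (6) this cannot be undone later.

In this section $y$ and $\epsilon$ are replaced by their projections on $V$. Let $\tau=\sigma/\sqrt n$ and $\ell_t=\sum_{i<t}\eta_i$. Let $A$ project on the line spanned by $\mu$.

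**Lemma 2** *(Noise Fitted along with the Signal). Suppose a linear functional $\Lambda$ and positive numbers $\alpha,\ell$ satisfy:*

*(i) $N(r)\ge N(Ar)+|\Lambda(r)|$ for all $r\in V$, and $\Lambda(y)\ge\alpha$;*

*(ii) $|\Lambda(g_t)|\le\alpha/(2\ell)$ whenever $\ell_t<\ell$;*

*(iii) $N(\mu)\ell\le\|\mu\|^2/2$ and $\nu\|y\|^2\le\alpha\ell/2$.*

*Then, for every $t$,*
$$\|F_t-\mu\|\ge\min\{\|\mu\|/2,\ \alpha\ell/(4\|\epsilon\|)\}.$$

*Proof.* By (i), $A$ is admissible. Suppose first that $\ell_t<\ell$. Then $\langle F_t,\mu\rangle\le\|\mu\|^2/2$, so $\|F_t-\mu\|\ge\|\mu\|/2$. Also $\Lambda(r_t)\ge\alpha/2$, so $\gamma_t\ge\alpha/2$ by (5).

If $\ell_t\ge\ell$, steps of total length at least $\ell$ have therefore had $\gamma_i\ge\alpha/2$. Put $z=(I-A)y=(I-A)\epsilon$. By (6) and (1),
$$\|z-(I-A)F_t\|^2\le\|z\|^2-\alpha\ell/2.$$
Hence $\alpha\ell/4\le\langle z,F_t-\mu\rangle\le\|\epsilon\|\,\|F_t-\mu\|$. ∎

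A design in $\{\pm1\}^s$ is an *orthogonal array of strength $2k$* if any $2k$ coordinates are uniformly distributed. The full factorial design is one example. Such arrays also exist with $O_k(s^k)$ points [Alon, Babai and Itai (1986)], and they can be replicated.

**Theorem 4** *(No Adaptation to the Order of Interaction). Fix $k\ge2$, and use trees of depth $k$ on an orthogonal array of strength $2k$ with $s$ predictors. Put $D=\binom sk$ and*
$$\mu=\frac{\sqrt k\,\tau D}{s}\,(x_1+\dots+x_s),$$
*where $x_j$ denotes the $j$th coordinate. There is $b_k>0$ such that, if $\nu\le b_ks^{1-k}$, then with probability tending to one as $s\to\infty$,*
$$\inf_t\|F_t-\mu\|^2\ge b_k\,s^k\sigma^2/n.$$

*Proof.* Here $V$ consists of the polynomials of degree at most $k$, and its inner product agrees with that on the uniform cube. Write $\hat r_S$ for the Fourier coefficients of $r\in V$.

The mean of $\sum x_j$ on a leaf is the sum of the coordinates queried on the way to it. This is a martingale with at most $k$ increments of size one. Hence $N(\sum x_j)=\sqrt k$, with equality attained by any tree that always queries $k$ distinct coordinates. It follows that $N(Ar)=\sqrt k\,|\bar a|$, where $\bar a=s^{-1}\sum_j\hat r_{\{j\}}$.

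Label the internal nodes of a complete tree of depth $k$ with distinct coordinates, uniformly at random. Let $h$ be the sum of the coordinates met along the path. Then $\|h\|^2=k$. At any fixed input the coordinates met form a uniform $k$-subset, so $Eh=(k/s)\sum x_j$.

Choose uniformly a node whose two children make the last splits. Let $i$ be its label, $j,l$ the labels of its children, and $S_0$ the set of $k-2$ labels above it. Exchanging $j$ and $l$ gives a tree $h'$ with the same distribution as $h$, and
$$h-h'=\pm\,x_i(x_j-x_l)\prod_{m\in S_0}\frac{1+\xi_mx_m}2.$$
The path signs $\xi_m$ are uniform and independent of these labels.

Put $S=S_0\cup\{i,j\}$ and $S'=S_0\cup\{i,l\}$. Multiplying by $\prod\xi_m$ and averaging over the signs shows that
$$E|\langle r,h-h'\rangle|\ge2^{2-k}E|\hat r_S-\hat r_{S'}|.$$
Moreover,
$$\sqrt k\,N(r)\ge\max\{|\langle r,h\rangle|,|\langle r,h'\rangle|\}=\tfrac12|\langle r,h+h'\rangle|+\tfrac12|\langle r,h-h'\rangle|.$$
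Taking expectations gives, with $\kappa=2^{1-k}/\sqrt k$,
$$N(r)\ge N(Ar)+\kappa E|\hat r_S-\hat r_{S'}|.$$
So the first part of (i) holds for
$$\Lambda(r)=\kappa E\{\mathrm{sgn}(\hat y_S-\hat y_{S'})(\hat r_S-\hat r_{S'})\},$$
where the expectation is over $(S,S')$ only.

The $D$ coefficients of $y$ of degree $k$ are independent $N(0,\tau^2)$. As a function of them, $\Lambda(y)$ has mean $2\kappa\tau/\sqrt\pi>\kappa\tau$ and Lipschitz constant at most $2\kappa/\sqrt D$. Also $\dim V\le(k+1)D$. By Gaussian concentration, with probability tending to one,
$$\Lambda(y)\ge\alpha:=\kappa\tau,\qquad\|\epsilon\|^2\le2(k+1)D\tau^2.$$

The indicator of a leaf $B$ has at most one nonzero coefficient of degree $k$, and its magnitude is $|B|$. A unit tree therefore has $\sum_{|S|=k}|\hat g_S|\le\langle|g|,1\rangle\le1$. Thus $|\Lambda(g)|\le2\kappa/D$, and (ii) holds with $\ell=\tau D/4$.

Finally, $\|\mu\|^2=k\tau^2D^2/s$ and $N(\mu)\ell=\|\mu\|^2/4$. We also have $\|y\|^2\le C_k\tau^2D^2/s$ and $\alpha\ell=\kappa\tau^2D/4$. So (iii) holds when $b_k$ is small enough. Lemma 2 bounds the error below by a constant times $D\tau^2$. ∎

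**Remark 2** Boosting forever gives the least squares fit in $V$, whose expected error is $(\dim V)\sigma^2/n\asymp s^k\sigma^2/n$. So no stopping time gains more than a constant factor. Stumps boosted forever have expected error only $(s+1)\sigma^2/n$.

- With $n\asymp s^k$, stumps are consistent and deeper trees are inconsistent at every time. The norm of the signal grows in this case.
- With $n\asymp s^{2k-1}$, we have $\|\mu\|\asymp\sigma$. The projection $A$ has angular span $k/s$, so $K(\delta)\le s\delta^2/k$. The lower bound then matches Theorem 1 up to a factor of order $\sqrt{\log n}$.

The same mechanism operates with a fixed signal in a fixed dimension.

**Theorem 5** *(No Parametric Rate). Use trees of depth three on $\{\pm1\}^4\times\{1,\dots,2m\}$, with all points replicated equally often. Let $\mu=x_1x_2+x_3x_4$. Suppose $m^3\le n/\sigma^2$ and $\nu\le m\sigma^2/(1200n)$. There is an absolute constant $b>0$ such that, with probability tending to one as $m\to\infty$,*
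$$\inf_t\|F_t-\mu\|^2\ge b\,m\sigma^2/n.$$

*Proof.* Write $u=x_1x_2$ and $v=x_3x_4$. A leaf cannot fix all four binary coordinates, so the mean of $\mu$ on it is $0$ or $\pm1$. Since $u$ is a tree, $N(\mu)=1$. Also $\|\mu\|^2=2$, so $N(Ar)=|\langle r,\mu\rangle|/2$.

For $0\le a\le2m$, let $s_a$ equal $1$ on $\{x_5\le a\}$ and $-1$ elsewhere. The two functions $\{\mu\pm(u-v)s_a\}/2$ are unit trees of depth three, since each equals $u$ on one side of $a$ and $v$ on the other. Therefore
$$N(r)\ge N(Ar)+\tfrac12\max_a|\langle r,(u-v)s_a\rangle|.$$
For $1\le i\le m$ put
$$\psi_i=(u-v)(1_{\{x_5=2i-1\}}-1_{\{x_5=2i\}})=\tfrac12(u-v)(2s_{2i-1}-s_{2i-2}-s_{2i}).$$
Then $|\langle r,\psi_i\rangle|\le4\{N(r)-N(Ar)\}$. So the first part of (i) holds for
$$\Lambda(r)=\frac1{4m}\sum_i\mathrm{sgn}\langle y,\psi_i\rangle\,\langle r,\psi_i\rangle.$$

The $\psi_i$ are orthogonal to each other and to $\mu$, with $\|\psi_i\|^2=2/m$. Also $\dim V\le32m$ and $\tau\le m^{-3/2}$. With probability tending to one, therefore,
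$$\Lambda(y)\ge\alpha:=\frac{\tau}{4\sqrt m},\qquad\|\epsilon\|^2\le64m\tau^2,\qquad\|y\|^2\le3.$$
Take $\ell=\tau m^{3/2}/48\le1/48$. Then $\alpha\ell=m\tau^2/192$, and (iii) holds.

To check (ii), let $\ell_t<\ell$ and write $r_t=a_t\mu+z_t$ with $z_t\perp\mu$. For large $m$ we have $c_t\ge a_t\ge1/2$. By (6) and (1), $\|z_t\|^2\le65m\tau^2$. Hence
$$\|z_t\|_\infty\le\sqrt{32m}\,\|z_t\|\le46/\sqrt m.$$
The values of $c_tg_t$ are leaf means of $r_t$, so $\|g_t\|_\infty\le3$ for large $m$.

A tree of depth three has at most seven splits, so $\langle g_t,\psi_i\rangle\ne0$ for at most seven indices $i$. Since $\langle|\psi_i|,1\rangle=1/m$, we get
$$|\Lambda(g_t)|\le\frac{21}{4m^2}\le\frac6{m^2}=\frac{\alpha}{2\ell}.$$
Lemma 2 completes the proof. ∎

For fixed $\sigma$ and $m\asymp n^{1/3}$, this lower bound is of order $n^{-2/3}$. The grid formed by the four binary coordinates represents $\mu$ exactly. Its angular span is at least $1/15$, because $A_\Pi V$ has an orthonormal basis of 15 monomials, each a tree. Theorem 3 thus applies with $M=16$, and matches the lower bound up to logarithms.

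## 7 Brief Conclusions

With small steps and exact base fits, thresholded least squares boosting satisfies a risk bound for every base system and every signal in its span. For trees on a product design, one threshold competes with all grids at once. On the classes of Corollary 1 it loses only logarithms.

The full optimality of orthogonal boosting does not extend to trees. The error can be as large as the square root of the ideal risk, or its two-thirds power in a fixed dimension, up to logarithms. No choice of stopping time repairs this. In the linear example, reducing the depth of the trees does.

Our upper and lower bounds are informative only for small learning rates, and the histogram bounds use a product design. We have not treated a fixed learning rate, greedily grown trees, or the exponential cost of AdaBoost. We also do not know whether trees on the line attain the ideal risk, up to logarithms, for every signal.

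## References

ALON, N., BABAI, L. AND ITAI, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, **7**, 567-583.

BARRON, A. R., COHEN, A., DAHMEN, W. AND DEVORE, R. A. (2008). Approximation and learning by greedy algorithms. *The Annals of Statistics*, **36**, 64-94.

BREZIS, H. (1973). *Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert.* North-Holland, Amsterdam.

BÜHLMANN, P. AND YU, B. (2003). Boosting with the $L_2$ loss: regression and classification. *Journal of the American Statistical Association*, **98**, 324-339.

DONOHO, D. L. AND JOHNSTONE, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, **81**, 425-455.

DONOHO, D. L. AND JOHNSTONE, I. M. (1998). Minimax estimation via wavelet shrinkage. *The Annals of Statistics*, **26**, 879-921.

FREUND, R. M., GRIGAS, P. AND MAZUMDER, R. (2017). A new perspective on boosting in linear regression via subgradient optimization and relatives. *The Annals of Statistics*, **45**, 2328-2364.

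FRIEDMAN, J. H. (2001). Greedy function approximation: a gradient boosting machine. *The Annals of Statistics*, **29**, 1189-1232.

HANG, H., HUANG, T., CAI, Y., YANG, H. AND LIN, Z. (2021). Gradient boosted binary histogram ensemble for large-scale regression. arXiv:2106.01986.

H�ASTIE, T., TAYLOR, J., TIBSHIRANI, R. AND WALTHER, G. (2007). Forward stagewise regression and the monotone lasso. *Electronic Journal of Statistics*, **1**, 1-29.

JIANG, W. (2001). Is regularization unnecessary for boosting? *Proceedings of the Eighth International Workshop on Artificial Intelligence and Statistics.*

KI, D. AND GUNTUBOYINA, A. (2026). What functions does XGBoost learn? arXiv:2601.05444.

KLUSOWSKI, J. M. AND SIEGEL, J. W. (2023). Sharp convergence rates for matching pursuit. arXiv:2307.07679.

KOROSTELEV, A. P. AND TSYBAKOV, A. B. (1993). *Minimax Theory of Image Reconstruction.* Springer, New York.

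LUO, Y., SPINDLER, M. AND KÜCK, J. (2016). High-dimensional $L_2$Boosting: rate of convergence. arXiv:1602.08927.

SMOLYAK, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Doklady Akademii Nauk SSSR*, **148**, 1042-1045.

ZHANG, T. AND YU, B. (2005). Boosting with early stopping: convergence and consistency. *The Annals of Statistics*, **33**, 1538-1579.
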